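\documentclass[pra,aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\>{\rangle}
\def\<{\langle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\Qt}{\widetilde Q}

\begin{document}

\title{Code states, coherent information and the ancilla cost of optimal noisy quantum metrology}
\author{Claude}
\date{Autonomous unpublished manuscript}

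\begin{abstract}
The best precision available to a noisy quantum sensor is known, but the general protocol that reaches it pairs every probe with a noiseless ancilla. We ask when a passive probe state built from a classical code does equally well. We consider finite-dimensional channels of constant Kraus rank whose quantum Fisher information grows at most linearly in the number of probes. The optimal coefficient is then the maximum of a concave function of a one-probe state. When the maximizer $\rho^*$ is unique, we prove that the ancilla cost of attaining this coefficient is exactly $\max\{0,-I_c(\rho^*)\}$ noiseless qubits per probe, where $I_c$ is the coherent information of a single channel use. For field-sensing under depolarizing noise, ancilla-free probes attain the ultimate limit if and only if the error rate is at most the hashing threshold, about $18.93\%$. Under amplitude damping they attain it when the damping probability is below $1/2$, exceeding the commonly quoted ancilla-free limit by a factor of four, and they fail to attain it above $1/2$. In both cases uniform superpositions over binary codes suffice. The codes are random, and the final measurement is unrestricted.
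\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Entanglement improves the precision of quantum sensors, and noise limits the improvement. For most kinds of independent noise, the quantum Fisher information (QFI) of $n$ probes is at most a constant times $n$ \cite{FI,Escher,DKG}. This remains true with noiseless ancillas, adaptive control and active quantum error correction \cite{DM}. Zhou and Jiang showed that the best such upper bound is attained, using an error-correcting code in which each probe has its own noiseless ancilla \cite{ZJ}.

Noiseless ancillas and active correction are expensive. Ouyang and Rengaswamy \cite{OR} therefore asked how much of the quantum advantage survives in a passive sensor, where the probes are prepared, exposed to the field and the noise, and measured. They proposed the uniform superposition over a classical binary code as the probe state, and bounded its QFI after erasures using weight distributions.

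In this paper we take up the strongest form of their question: can such a probe be as good as the best protocol of any kind? For a single phase under dephasing or erasure, spin-squeezed states already reach the ultimate limit \cite{UK,DM}. For amplitude damping and depolarizing noise, Knysh, Chen and Durkin \cite{KCD} optimized over symmetric states and found smaller values. Their value for amplitude damping is a quarter of the ultimate limit, and it has since been quoted as the optimum over all ancilla-free probes \cite{DM,ZJ}.

We show that, when a certain one-probe optimization has a unique solution, the number of noiseless qubits needed to reach the ultimate limit is given by one difference of entropies. For amplitude damping and depolarizing noise we find sharp thresholds. Below them, the code states of Ref.~\cite{OR} reach the ultimate limit with no ancilla. Above them, no ancilla-free probe state does.

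\subsection{Field-sensing as a channel estimation problem}

A probe is a system $A$ of dimension $d\ge2$. Signal and noise together act on it as a channel
\begin{align}
\cN_\theta(\rho)=\tr_E\big(V_\theta\rho V_\theta^\dagger\big),\qquad \theta\in\mathbb R^m,
\end{align}
where $V_\theta:A\to B\otimes E$ is an isometry that is differentiable at $\theta=0$. All systems are finite-dimensional, and we estimate $\theta$ near $0$. We write $V=V_0$, $\dot V_a=\partial V_\theta/\partial\theta_a|_0$, $\cN=\cN_0$, and $\cN^c(\rho)=\tr_B(V\rho V^\dagger)$ for the channel to the environment. Field-sensing is the case $V_\theta=Ve^{-i\theta Z}$, with $Z$ the Pauli operator. For $X:A\to B\otimes E$ we set
\begin{align}
X^{(n)}=\sum_{j=1}^n V^{\otimes(j-1)}\otimes X\otimes V^{\otimes(n-j)},
\end{align}
so that $\dot V_a^{(n)}$ is the derivative of $V_\theta^{\otimes n}$.

A passive protocol prepares a state of $n$ probes and a noiseless ancilla $R$, sends each probe once through $\cN_\theta$, and measures $B^nR$. Let $Q_a$ be the QFI of the output for $\theta_a$, defined through the symmetric logarithmic derivative (SLD). Our figure of merit is $Q=\sum_aQ_a$. For $m=1$ this is the QFI in the quantum Cram\'er-Rao bound, and in general it is the trace of the QFI matrix.

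Let $Q_n(r)$ be the largest value of $Q$ when $R$ consists of $\lfloor rn\rfloor$ qubits. Since the QFI is additive on product states, $Q_n(r)$ is superadditive in $n$, and we may define
\begin{align}
q(r)=\lim_{n\to\infty}\frac{Q_n(r)}{n}=\sup_n\frac{Q_n(r)}n .
\end{align}
Thus $q(0)$ is the best QFI per probe of an ancilla-free sensor.

\subsection{The ultimate limit on the QFI}

We use two standard variational expressions for the QFI \cite{FI,Escher,Faist}. Suppose that the output is purified by a vector $\Psi$ on an observed system and an environment, and let $\dot\Psi$ be its derivative with respect to $\theta_a$. Then
\begin{align}
Q_a&=\max_{L}\Big\{4\re\<\dot\Psi|L|\Psi\>-\|L\Psi\|^2\Big\},\label{eq:max}\\
Q_a&\le4\min_h\|\dot\Psi+ih\Psi\|^2,\label{eq:min}
\end{align}
where $L$ and $h$ range over Hermitian operators on the observed system and the environment respectively. The maximum is attained at the SLD. Inequality \eqref{eq:min} holds because the real subspaces $\{L\Psi\}$ and $\{ih\Psi\}$ are orthogonal for the inner product $\re\<\cdot|\cdot\>$. It is an equality when the state of the environment is invertible. Indeed, if the two systems have dimensions $y$ and $e$, these subspaces then have dimensions $2ye-e^2$ and $e^2$, so together they span the whole space.

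Define the affine spaces
\begin{align}
\cD_a=\{D=\dot V_a+ihV:\ h=h^\dagger\text{ acts on }E,\ V^\dagger D=0\}.
\end{align}
We make two assumptions throughout.
\begin{itemize}
\item[(A1)] The operator $\cN^c(I)$ is invertible. Equivalently, the Kraus operators are linearly independent at $\theta=0$, so that the Kraus rank is constant nearby. This can always be arranged for a unitary signal followed by fixed noise.
\item[(A2)] Every $\cD_a$ is nonempty. This is the Hamiltonian-in-Kraus-span condition, which holds exactly when the optimal QFI grows at most linearly in $n$ \cite{ZJ}.
\end{itemize}
For a one-probe state $\rho$, let
\begin{align}
f_a(\rho)=4\min_{D\in\cD_a}\tr(\rho D^\dagger D),\qquad f=\sum_af_a,\qquad q^*=\max_\rho f(\rho).
\end{align}
The function $f$ is nonnegative, concave and upper semicontinuous. By the minimax theorem, $q^*=4\min\|\sum_aD_a^\dagger D_a\|$, where $D_a\in\cD_a$. Every protocol with $n$ channel uses satisfies $Q\le nq^*$, whatever ancillas and adaptive control it employs; see Refs.~\cite{DM,ZJ} for $m=1$ and Ref.~\cite[Eq.~(20)]{AD} for general $m$. We call $q^*$ the \emph{ultimate limit}, and we define the \emph{ancilla cost} by
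\begin{align}
r^*=\inf\{r\ge0:\ q(r)=q^*\}.
\end{align}

For a unitary signal, $\dot V_a=-iVH_a$, and the definition of $f_a$ becomes
\begin{align}
f_a(\rho)=4\min\big\{\tr\rho\,(V^\dagger h^2V-H_a^2):\ h=h^\dagger,\ V^\dagger hV=H_a\big\}.\label{eq:unitary}
\end{align}

\subsection{Code states and coherent information}

Following Ref.~\cite{OR}, we associate with a classical code $C\subseteq\mathcal X^N$ the \emph{code state}
\begin{align}
|\psi_C\>=\frac1{\sqrt{|C|}}\sum_{\bx\in C}|x_1\>\otimes\dots\otimes|x_N\>.
\end{align}
The code need not be linear. We allow the alphabet $\mathcal X$ to label an orthonormal basis of a block of probes and ancilla qubits, of size independent of $N$. If this is the computational basis of a block of qubits, then $C$ is a binary code and $|\psi_C\>$ has exactly the form used in Ref.~\cite{OR}. We then call it a \emph{binary code state}. We say that code states \emph{attain} $q^*$ if, for every $\epsilon>0$, there is a choice of block for which they have $Q\ge n(q^*-\epsilon)$ for all large $N$.

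The coherent information of a state $\omega$ of $k$ probes is
\begin{align}
I_c(\omega)=S\big(\cN^{\otimes k}(\omega)\big)-S\big((\cN^c)^{\otimes k}(\omega)\big),
\end{align}
where $S$ is the von Neumann entropy in bits. The quantum capacity of $\cN$ is $\sup_{k,\omega}I_c(\omega)/k$ \cite{Devetak}. We only use this expression, and not its interpretation as a communication rate. We write $h_2$ for the binary entropy.

\subsection{The main result and its consequences}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $r\ge0$.
\begin{itemize}
\item[(a)] Suppose that some maximizer $\rho^*$ of $f$ satisfies $r+I_c(\rho^*)\ge0$. If $r=0$, suppose also that $\cN$ has positive quantum capacity, which is automatic when $I_c(\rho^*)>0$. Then $q(r)=q^*$, and code states attain this value.
\item[(b)] Suppose that $f$ has a unique maximizer $\rho^*$ and that $r+I_c(\rho^*)<0$. Then $q(r)<q^*$.
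\end{itemize}
In particular, if the maximizer is unique, the ancilla cost is
\begin{align}
r^*=\max\{0,\,-I_c(\rho^*)\}.\label{eq:cost}
\end{align}
\end{theorem}

Formula \eqref{eq:cost} involves a single use of the channel, although part (b) covers all entangled probe states and the coherent information is in general superadditive. The reason is that optimality is rigid. In an optimal sensor, almost every probe must be nearly in the state $\rho^*$ and nearly independent of the environments of the preceding probes. This leaves no room for the correlations on which superadditivity depends.

The theorem applies to three standard noise models, with the following results. Here $\eta=1-4p/3$.
\begin{center}
\begin{tabular}{llccc}
\hline\hline
Noise & Field & $q^*$ & $r^*$ & Threshold for $q(0)=q^*$\\
\hline
Depolarizing, rate $p$ & one component & $\frac{8\eta^2}{(1-\eta)(1+2\eta)}$ & $\max\{0,h_2(p)+p\log_23-1\}$ & $p\approx0.1893$\\[3pt]
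Damping, rate $\gamma$ & one component & $16(1-\gamma)/\gamma$ & $0$ & $\gamma=1/2$\\[3pt]
Erasure, rate $p$ & three components & $12(1-p)/p$ & $\max\{0,2p-1\}$ & $p=1/2$\\
\hline\hline
\end{tabular}
\end{center}
For a unique maximizer, Theorem~\ref{thm:main} leaves one case undecided, namely $r=I_c(\rho^*)=0$ with zero quantum capacity. Amplitude damping with $\gamma>1/2$ is of this kind. We prove separately that $q(0)<q^*$ there, so the capacity condition in part (a) cannot be removed.

The paper is organized as follows. Section~\ref{sec:dep} computes $q^*$ and $\rho^*$ for depolarizing noise. Sections~\ref{sec:mix} and~\ref{sec:lower} prove part (a) of Theorem~\ref{thm:main}, and Section~\ref{sec:upper} proves part (b). Section~\ref{sec:obs} treats strong amplitude damping. Section~\ref{sec:examples} completes the table and compares our results with earlier work, and Section~\ref{sec:disc} lists what remains open.

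\section{Bounds on the QFI with a limited ancilla}

\subsection{Example: the optimal input for depolarizing noise}\label{sec:dep}

Let $0<p<3/4$, and let each of the Pauli errors $\sigma_1,\sigma_2,\sigma_3=X,Y,Z$ occur with probability $v=p/3$. With $u=1-p$, we have
\begin{align}
V=\sqrt u\,I\otimes|0\>+\sqrt v\sum_{a=1}^3\sigma_a\otimes|a\>,\qquad \eta=u-v .
\end{align}
The signal is generated by $Z$.

\begin{proposition}\label{prop:dep}
For this channel, $q^*=8\eta^2/[(1-\eta)(1+2\eta)]$, and $I/2$ is the unique maximizer of $f$.
\end{proposition}

The value of $q^*$ is known \cite{DKG}. What we need in addition is the uniqueness.

\begin{proof}
On $E$, define $S_a=|0\>\<a|+|a\>\<0|$ and $T_a=-i\sum_{b,c}\varepsilon_{abc}|b\>\<c|$. Then $V^\dagger S_aV=2\sqrt{uv}\,\sigma_a$ and $V^\dagger T_aV=2v\sigma_a$. Put
\begin{align}
\alpha=\frac{2\sqrt{uv}}{u+v},\qquad \kappa=\frac{4uv}{u+v}+2v=1-\frac{2\eta^2}{1+\eta},\qquad h=\frac{\alpha S_3+T_3}{\kappa}.
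\end{align}
Direct multiplication gives $V^\dagger hV=Z$ and $V^\dagger h^2V=I/\kappa$. By \eqref{eq:unitary}, $f(\rho)\le4(1/\kappa-1)$ for every $\rho$, and this is the stated value of $q^*$. Equality holds exactly when $h$ solves the convex problem \eqref{eq:unitary} at $\rho$, that is, when
\begin{align}
\tr\big(\rho\,V^\dagger\{h,g\}V\big)=0\quad\text{for all Hermitian $g$ with }V^\dagger gV=0.\label{eq:dep-opt}
\end{align}
The state $I/2$ satisfies \eqref{eq:dep-opt}, because
$\{h,\cN^c(I/2)\}=(2\sqrt{uv}\,S_3+2vT_3)/\kappa=\cN^c(Z)/\kappa$.

For uniqueness, take $g_a=|a\>\<3|+|3\>\<a|$ for $a=1,2$, and $g_3=|3\>\<3|-|1\>\<1|$. In all three cases $V^\dagger g_aV=0$ and $\{h,g_a\}=(\alpha S_a-T_a)/\kappa$. Hence
\begin{align}
V^\dagger\{h,g_a\}V=\frac{2v\eta}{\kappa(u+v)}\,\sigma_a ,
\end{align}
and \eqref{eq:dep-opt} forces $\tr(\rho\sigma_a)=0$ for every $a$.
\end{proof}

\subsection{Optimal probes with prescribed entropies}\label{sec:mix}

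We return to a general channel. For a state $\omega$ of $k$ probes, let $\Qt(\omega)=\sum_a\Qt_a(\omega)$ be the QFI obtained when a noiseless ancilla purifies $\omega$. Both $\Qt$ and $I_c$ are additive on tensor products. If $\omega$ is invertible, then (A1) gives equality in \eqref{eq:min}, so
\begin{align}
\Qt_a(\omega)=4\min_h\tr(\omega G^\dagger G),\qquad G=\dot V_a^{(k)}+ihV^{\otimes k}.\label{eq:assisted}
\end{align}

Our first step is to find states that are nearly optimal with an unlimited ancilla and whose coherent information we control. Smooth mixtures of product states have both properties. The proof adapts the integration by parts behind the van Trees inequality \cite{GL}.

\begin{lemma}\label{lem:mix}
Let $\rho$ be a one-probe state and let $\epsilon>0$. For every sufficiently large $k$, there is a state $\omega$ of $k$ probes with
\begin{align}
\Qt(\omega)\ge k\big(f(\rho)-\epsilon\big),\qquad I_c(\omega)\ge k\big(I_c(\rho)-\epsilon\big).
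\end{align}
\end{lemma}

\begin{proof}
Concavity gives $f((1-s)\rho+sI/d)\ge(1-s)f(\rho)$, and $I_c$ is continuous. We may therefore assume that $\rho$ is invertible. Let $\mu=\varphi^2$ be a probability density on the set of states, where $\varphi$ is smooth and supported in a small closed ball of invertible states around $\rho$. Set
\begin{align}
\omega=\int\tau^{\otimes k}\mu(\tau)\,d\tau,\qquad\bar\tau=\int\tau\,\mu(\tau)\,d\tau .
\end{align}
Using concavity of the entropy for the output and subadditivity for the environment, we get
\begin{align}
\frac1kI_c(\omega)\ge\int S(\cN(\tau))\,\mu(\tau)\,d\tau-S(\cN^c(\bar\tau)).\label{eq:Ic-mix}
\end{align}
This is at least $I_c(\rho)-\epsilon$ if the ball is small enough.

Now fix $a$. For invertible $\tau$, the quadratic form $\tr(\tau D^\dagger D)$ is positive definite. Its minimizer $D_\tau\in\cD_a$ is therefore unique and smooth in $\tau$. Optimality means that the linear functional $g\mapsto\re\tr(\tau D_\tau^\dagger\,igV)$ on Hermitian operators vanishes whenever $V^\dagger gV=0$. Hence there is a unique $\Lambda_\tau$ in the image of $g\mapsto V^\dagger gV$, smooth in $\tau$, such that
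\begin{align}
\re\tr(\tau D_\tau^\dagger\,igV)=\tr(\Lambda_\tau V^\dagger gV)\quad\text{for all Hermitian }g.\label{eq:multiplier}
\end{align}
In other words, the Hermitian part of $\tr_B(iV\tau D_\tau^\dagger)$ is $\cN^c(\Lambda_\tau)$. Taking $g=I$ shows that $\tr\Lambda_\tau=0$. Thus $\Lambda$ is a smooth vector field on the invertible states.

For $\tau$-dependent operators from $A^k$ to $B^kE^k$, use the real inner product
\begin{align}
(X,Y)=\int\re\tr\big(\tau^{\otimes k}X_\tau^\dagger Y_\tau\big)\mu(\tau)\,d\tau .
\end{align}
By \eqref{eq:assisted}, we need a lower bound on $(G,G)$. Fix any $D\in\cD_a$, and write $G=D^{(k)}+igV^{\otimes k}$ with $g$ Hermitian on $E^k$. We test $G$ against
\begin{align}
T_\tau=D_\tau^{(k)},\qquad W_\tau=i\,\frac{\dv(\mu\Lambda)}{\mu}\,V^{\otimes k},
\end{align}
where $W_\tau=0$ if $\mu(\tau)=0$. Let $\bar f_a=\int f_a\mu\,d\tau$. Since $V^\dagger D=V^\dagger D_\tau=0$, all terms involving two different probes vanish. Together with the optimality of $D_\tau$, this gives
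\begin{align}
(T,T)=(T,D^{(k)})=\tfrac14k\bar f_a,\qquad (W,T)=(W,D^{(k)})=0 .
\end{align}
Moreover $(W,W)\le J_a:=\int(\varphi\dv\Lambda+2\Lambda\cdot\nabla\varphi)^2d\tau$, which is finite and independent of $k$.

Let $u(\tau)=\tr[g\,\cN^c(\tau)^{\otimes k}]$. Applying \eqref{eq:multiplier} to each of the $k$ terms of $T$, we find
\begin{align}
(T,igV^{\otimes k})=\int(\Lambda\cdot\nabla u)\,\mu\,d\tau,\qquad (W,igV^{\otimes k})=\int u\dv(\mu\Lambda)\,d\tau .
\end{align}
These two integrals cancel by the divergence theorem. So $(T+W,G)=k\bar f_a/4$ for every $g$, and
\begin{align}
(G,G)\ge2(T+W,G)-(T+W,T+W)\ge\tfrac14k\bar f_a-J_a .
\end{align}
Therefore $\Qt(\omega)\ge k\int f\mu\,d\tau-4\sum_aJ_a$. The function $f$ is continuous on invertible states, so the lemma follows by first choosing the ball small and then taking $k$ large.
\end{proof}

\subsection{Lower bounds using random codes}\label{sec:lower}

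The second step replaces the purifying ancilla by an outer classical code. The idea comes from state merging, where a system can be transferred without using entanglement if the coherent information is positive \cite{HOW}. The proof is a decoupling estimate in the style of Refs.~\cite{Devetak,HHWY}. We arrange it so that it produces an unweighted code state and also controls the derivative in $\theta$.

The next lemma does not use (A1) or (A2). We will apply it with a whole block of probes and noiseless qubits in the role of $A$.

\begin{lemma}[Ancilla Removal Lemma]\label{lem:removal}
Let $\omega=\sum_{x\in\mathcal X}P(x)|x\>\<x|$ be the spectral decomposition of a state on $A$ with $I_c(\omega)>0$. Then there are codes $C\subseteq\mathcal X^N$ whose code states, used with no ancilla, satisfy
\begin{align}
Q_a(\psi_C)\ge N\Qt_a(\omega)-o(1)\quad\text{as }N\to\infty,\text{ for every }a.
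\end{align}
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is $O(2^{-cN})$ for some $c>0$. Let $S_A,S_B,S_E$ be the entropies of $\omega,\cN(\omega),\cN^c(\omega)$, and let $\delta=(S_B-S_E)/6$.

\emph{Step 1: the code.} Write $P(\bx)=\prod_jP(x_j)$, and let $\mathcal T$ be the set of words with $|N^{-1}\log_2P(\bx)+S_A|\le\delta$. Its complement has negligible probability by Hoeffding's inequality. With $M=2^{N(S_A-2\delta)}$, every $\bx\in\mathcal T$ satisfies
\begin{align}
2^{-3N\delta}\le MP(\bx)\le2^{-N\delta}.
\end{align}
Put each $\bx\in\mathcal T$ into $C$ independently with probability $MP(\bx)$. Define
\begin{align}
z_\bx=\frac{1[\bx\in C]-MP(\bx)}{\sqrt M},\qquad|\phi\>=\sum_{\bx\in\mathcal T}z_\bx|\bx\>.
\end{align}
The variables $z_\bx$ are independent, and
\begin{align}
\EE z_\bx=0,\qquad\EE z_\bx^2=P(\bx)\big(1-MP(\bx)\big),\qquad\EE z_\bx^4\le\frac{P(\bx)}M\le2^{3N\delta}P(\bx)^2 .
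\end{align}
Consequently $\EE|\phi\>\<\phi|\le\omega^{\otimes N}$, and the difference has negligible trace. We also have
\begin{align}
\Big\||\phi\>-M^{-1/2}\sum_{\bx\in C}|\bx\>\Big\|^2=M\sum_{\bx\in\mathcal T}P(\bx)^2\le2^{-N\delta}.\label{eq:center}
\end{align}

\emph{Step 2: decoupling.} For a set $K$ of two positions, let $\cM_K$ act as the identity on $K$ and as $\cN^c$ on the other $N'=N-2$ positions. We claim that
\begin{align}
\EE\big\|\cM_K\big(|\phi\>\<\phi|-\omega^{\otimes N}\big)\big\|_1\quad\text{is negligible.}\label{eq:decouple}
\end{align}
Let $U$ apply $V$ to the positions outside $K$. Let $\Pi=\Pi_B\otimes\Pi_E$, where the two factors are the typical projectors of $\cN(\omega)^{\otimes N'}$ and $\cN^c(\omega)^{\otimes N'}$. Each misses negligible probability, and
\begin{align}
\Pi_B\,\cN(\omega)^{\otimes N'}\Pi_B\le2^{-N'(S_B-\delta)}I,\qquad\tr\Pi_E\le2^{N'(S_E+\delta)} .
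\end{align}
Set $\Gamma=\tr_B(\Pi U|\phi\>\<\phi|U^\dagger\Pi)$. Since $\EE\|(I-\Pi)U\phi\|^2$ is negligible and $\EE\|\phi\|^2\le1$, the quantity $\EE\|\Gamma-\cM_K(|\phi\>\<\phi|)\|_1$ is negligible. Thus it is enough to bound $\EE\|\Gamma-\EE\Gamma\|_1$.

Let $|w_\bx\>=\Pi U|\bx\>$, let $\beta_\bx$ be its marginal on $B^{N'}$, and let $\Gamma_{\bx\by}=\tr_B|w_\bx\>\<w_\by|$. Then $\Gamma=\sum_{\bx,\by}z_\bx z_\by\Gamma_{\bx\by}$ and $\|\Gamma_{\bx\by}\|_2^2=\tr(\beta_\bx\beta_\by)$. The variables $z_\bx^2$ and $z_\bx z_\by$, for unordered pairs $\bx\ne\by$, are pairwise uncorrelated. Hence
\begin{align}
\EE\|\Gamma-\EE\Gamma\|_2^2
&\le\sum_\bx\EE z_\bx^4\,\tr\beta_\bx^2+2\sum_{\bx\ne\by}P(\bx)P(\by)\tr(\beta_\bx\beta_\by)\notag\\
&\le2^{1+3N\delta}\,\tr\Big[\Big(\sum_\bx P(\bx)\beta_\bx\Big)^2\Big]
\le2^{1+3N\delta}\,2^{-N'(S_B-\delta)} .
\end{align}
The last step uses $\sum_\bx P(\bx)\beta_\bx\le\Pi_B\cN(\omega)^{\otimes N'}\Pi_B$. The operator $\Gamma$ is supported on a fixed space of dimension at most $d^22^{N'(S_E+\delta)}$. The Cauchy-Schwarz inequality now gives
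\begin{align}
\big(\EE\|\Gamma-\EE\Gamma\|_1\big)^2=O\big(2^{-N(S_B-S_E-5\delta)}\big)=O(2^{-N\delta}),
\end{align}
which proves \eqref{eq:decouple}.

There are fewer than $N^2$ sets $K$, so some code makes all the norms in \eqref{eq:decouple} negligible at once. Taking a trace shows that $\|\phi\|-1$ is then negligible. By \eqref{eq:center}, $C$ is nonempty and $\|\phi-\psi_C\|$ is negligible. We conclude that
\begin{align}
\max_K\big\|\cM_K\big(|\psi_C\>\<\psi_C|-\omega^{\otimes N}\big)\big\|_1\quad\text{is negligible.}\label{eq:good-code}
\end{align}

\emph{Step 3: transferring the measurement.} Let $\Omega$ purify $\omega$ on $AR$. With an auxiliary flag qubit, define
\begin{align}
F=|0\>\otimes V^{\otimes N}+|1\>\otimes\dot V_a^{(N)},\qquad\Phi=F\psi_C,\qquad\Phi'=F\,\Omega^{\otimes N}.
\end{align}
The map $X\mapsto\tr_{B^N}(FXF^\dagger)$ is a sum of $(N+1)^2$ terms, and in each term $\dot V_a$ occurs at no more than two positions. Each term is therefore some $\cM_K$ followed by a map that increases the trace norm by at most a constant factor. By \eqref{eq:good-code}, the marginals of $\Phi$ and $\Phi'$ on the flag and $E^N$ differ negligibly.

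Uhlmann's theorem now provides an isometry $Y:B^N\to B^NR^N$ for which $\|Y\Phi-\Phi'\|$ is negligible. This one isometry approximately maps both the output vector and its derivative to those of the ancilla-assisted protocol. The SLD $L$ of that protocol is a sum of $N$ one-block SLDs, so $\|L\|=O(N)$. Insert $Y^\dagger LY$ in \eqref{eq:max}, and use $\|Y^\dagger LY\Psi\|\le\|LY\Psi\|$. All vectors involved have norm $O(N)$, so the resulting value is at least $N\Qt_a(\omega)$ minus a negligible term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a positive integer $l$. For a small $\epsilon>0$, let $\omega$ be the $k$-probe state given by Lemma~\ref{lem:mix} for $\rho^*$.

Suppose first that $r>0$, and take $\epsilon<r/l$. Form a block of $(l+1)k$ probes and $s=\lfloor r(l+1)k\rfloor$ noiseless qubits, in the state
\begin{align}
\omega^{\otimes l}\otimes|0\>\<0|^{\otimes k}\otimes(I/2)^{\otimes s}.
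\end{align}
Pure inputs contribute zero to the coherent information, and each noiseless qubit contributes one. As $I_c(\rho^*)\ge-r$, the total is at least $k(r-l\epsilon)-1$. This is positive for large $k$.

Suppose next that $r=0$. By assumption, some state $\omega'$ of $k'$ probes has $I_c(\omega')=k'c>0$. Take $\epsilon<c/l$, and form a block of $(l+1)kk'$ probes in the state $\omega^{\otimes lk'}\otimes\omega'^{\otimes k}$. Its coherent information is at least $kk'(c-l\epsilon)>0$.

In both cases, Lemma~\ref{lem:removal} gives code states that use at most $r$ noiseless qubits per probe and have asymptotic QFI per probe at least $\frac l{l+1}(q^*-\epsilon)$. Let $\epsilon\to0$ and then $l\to\infty$.
\end{proof}

For the usual field-sensing models, the codes can be taken to be binary.

\begin{proposition}\label{prop:binary}
In Theorem~\ref{thm:main}(a), suppose that the probes are qubits, that $\rho^*$ is diagonal in the computational basis, and that $\cN_\theta(Z\rho Z)=U\cN_\theta(\rho)U^\dagger$ for a fixed unitary $U$ and all $\theta,\rho$. If $r=0$, suppose also that some diagonal state of finitely many probes has positive coherent information. Then binary code states attain $q^*$.
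\end{proposition}

\begin{proof}
By \eqref{eq:assisted}, $\Qt$ is concave on invertible states. By covariance, it is unchanged when any one probe is conjugated by $Z$. Replacing the state $\omega$ of Lemma~\ref{lem:mix} by its diagonal part therefore does not decrease $\Qt$. That diagonal part is again a mixture of tensor powers of states close to $\rho^*$, so the estimate \eqref{eq:Ic-mix} still applies. The block states in the preceding proof are now diagonal, and we can apply Lemma~\ref{lem:removal} in the computational basis.
\end{proof}

\subsection{Upper bounds using the entropy of the environment}\label{sec:upper}

Consider any state of $A^nR$, and let $\psi$ purify it with a system $E_0$, which we count as part of the environment. Write $E_{<j}=E_0E_1\cdots E_{j-1}$. Let $\tau_j$ be the state of $A_jE_{<j}$ after $V$ has acted on the first $j-1$ probes.

The usual proof that $Q\le nq^*$ chooses $h$ in \eqref{eq:min} to be a sum of one-site terms. We improve on this by letting the $j$th term depend on a measurement of $E_{<j}$.

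\begin{lemma}\label{lem:causal}
For each $j$, choose a projective measurement $\{\Pi_{j,y}\}_y$ on $E_{<j}$. When it is applied to $\tau_j$, let $p_{j,y}$ be the probability of outcome $y$, and let $\rho_{j,y}$ be the resulting state of $A_j$. Then
\begin{align}
Q\le\sum_{j=1}^n\sum_yp_{j,y}\,f(\rho_{j,y}).
\end{align}
The measurements for different $j$ need not commute.
\end{lemma}

\begin{proof}
Fix $a$. Let $D_{j,y}=\dot V_a+ih_{j,y}V\in\cD_a$ be optimal for $\rho_{j,y}$, and arbitrary if $p_{j,y}=0$. In \eqref{eq:min}, take $h=\sum_{j,y}\Pi_{j,y}\otimes h_{j,y}$, with $h_{j,y}$ acting on $E_j$. Then $\dot\Psi+ih\Psi=\sum_j\Delta_j\psi$, where
\begin{align}
\Delta_j=\sum_y\big(\Pi_{j,y}V^{\otimes(j-1)}\big)\otimes D_{j,y}\otimes V^{\otimes(n-j)} .
\end{align}
If $j'<j$, every term of $\Delta_{j'}^\dagger\Delta_j$ has the factor $V^\dagger D_{j,y}=0$ at position $j$. The vectors $\Delta_j\psi$ are thus orthogonal. Also,
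\begin{align}
4\|\Delta_j\psi\|^2=4\sum_yp_{j,y}\tr\big(\rho_{j,y}D_{j,y}^\dagger D_{j,y}\big)=\sum_yp_{j,y}f_a(\rho_{j,y}).
\end{align}
Summing over $j$ and $a$ finishes the proof.
\end{proof}

We will also need the following consequence of the continuity of conditional entropy.

\begin{lemma}\label{lem:entropy}
Let $\rho$ be a one-probe state, and consider a sequence of $n$-probe states with $\sum_j\|\tau_j-\rho\otimes\tr_{A_j}\tau_j\|_1=o(n)$. Then the outputs satisfy
\begin{align}
S(E_1\cdots E_n|E_0)=nS(\cN^c(\rho))+o(n),\qquad S(B^n)\le nS(\cN(\rho))+o(n).
\end{align}
\end{lemma}

\begin{proof}
We have $S(E_1\cdots E_n|E_0)=\sum_jS(E_j|E_{<j})$ and $S(B^n)\le\sum_jS(B_j)$. By the Alicki-Fannes inequality \cite{AF}, conditional entropy is uniformly continuous in trace norm, with a modulus that does not depend on the dimension of the conditioning system. Hence, for all but $o(n)$ positions, the summands are within $o(1)$ of $S(\cN^c(\rho))$ and $S(\cN(\rho))$ respectively. The remaining summands are bounded.
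\end{proof}

\begin{theorem}\label{thm:converse}
Suppose that $f$ has a unique maximizer $\rho^*$. Every sequence of states of $A^nR$ with $Q=nq^*-o(n)$ satisfies
\begin{align}
S(R)-S(E_0)\ge-nI_c(\rho^*)-o(n).\label{eq:converse}
\end{align}
\end{theorem}

\begin{proof}
Let $\delta_j$ be the largest value of $\sum_yp_{j,y}\|\rho_{j,y}-\rho^*\|_1$ over two-outcome projective measurements on $E_{<j}$. Since $f$ is upper semicontinuous on a compact set and has a unique maximizer, for every $\epsilon>0$ there is a $c>0$ such that
\begin{align}
q^*-f(\rho)\ge c\big(\|\rho-\rho^*\|_1-\epsilon\big)\quad\text{for all states }\rho .
\end{align}
Lemma~\ref{lem:causal} then gives $nq^*-Q\ge c\sum_j(\delta_j-\epsilon)$. As $\epsilon$ is arbitrary, $\sum_j\delta_j=o(n)$.

Next we pass from measurements to the trace norm. Expand
\begin{align}
\tau_j-\rho^*\otimes\tr_{A_j}\tau_j=\sum_{\nu=1}^{d^2}O_\nu\otimes X_\nu ,
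\end{align}
where the $O_\nu$ form a Hilbert-Schmidt orthonormal basis of Hermitian operators on $A$. Each $X_\nu$ is Hermitian. If we measure whether $X_\nu$ is positive, we obtain
\begin{align}
\|X_\nu\|_1=\sum_y|\tr(\Pi_{j,y}X_\nu)|=\sum_yp_{j,y}\big|\tr O_\nu(\rho_{j,y}-\rho^*)\big|\le\delta_j .
\end{align}
Since $\|O_\nu\|_1\le\sqrt d$, it follows that $\|\tau_j-\rho^*\otimes\tr_{A_j}\tau_j\|_1\le d^{5/2}\delta_j$. So Lemma~\ref{lem:entropy} applies with $\rho=\rho^*$. The global output is pure, and therefore
\begin{align}
S(E_0)+nS(\cN^c(\rho^*))-o(n)\le S(E_0E_1\cdots E_n)=S(B^nR)\le S(R)+nS(\cN(\rho^*))+o(n).
\end{align}
This is \eqref{eq:converse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $q(r)=q^*$, there is a sequence of probe states with $Q=nq^*-o(n)$ and $S(R)\le rn$. Theorem~\ref{thm:converse} gives $r\ge-I_c(\rho^*)$.
\end{proof}

\begin{remark}\label{rem:unique}
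Without uniqueness, the ancilla cost can depend on a quantum capacity. Let $\cN_\theta$ have a unique maximizer $\rho^*$, and let $\mathcal K$ be a $\theta$-independent channel of quantum capacity $c$. The family $\cN_\theta\otimes\mathcal K$ has the same ultimate limit as $\cN_\theta$, since an ancilla can simulate $\mathcal K$. Its ancilla cost is $\max\{0,-I_c(\rho^*)-c\}$.

For the upper bound, include a nearly capacity-achieving input of $\mathcal K$ in the block used in Lemma~\ref{lem:removal}. For the lower bound, convexity of the QFI lets us take a pure probe state. Count the outputs of $\mathcal K^{\otimes n}$ as part of $R$, and their environment as $E_0$. The left side of \eqref{eq:converse} is then at most $n(r+c)$.
\end{remark}

\section{An explicit observable for the environment}\label{sec:obs}

We now consider field-sensing under amplitude damping. For $0<t<1$, define the isometry
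\begin{align}
W_t|0\>=|0\>_B|0\>_E,\qquad W_t|1\>=\sqrt{1-t}\,|1\>_B|0\>_E+\sqrt t\,|0\>_B|1\>_E .
\end{align}
For damping probability $\gamma$ we have $V=W_\gamma$, and the signal is generated by $Z$. The only solution of $V^\dagger hV=Z$ is $h=I-\frac2\gamma|1\>\<1|$. Thus \eqref{eq:unitary} gives
\begin{align}
f(\rho)=16\,\frac{1-\gamma}\gamma\,\<1|\rho|1\>,\qquad q^*=16\,\frac{1-\gamma}\gamma,\qquad\rho^*=|1\>\<1|.\label{eq:ad}
\end{align}
Here $I_c(\rho^*)=0$, so Theorem~\ref{thm:converse} gives no obstruction. Nevertheless, the following holds.

\begin{theorem}\label{thm:ad}
For amplitude damping with $1/2<\gamma<1$, we have $q(0)<q^*$.
\end{theorem}

To prove it, we build the operator $h$ in \eqref{eq:min} from logarithms of reduced states. We need a bound on the second moment of conditional information. Bounds of this type are known \cite{DF}, and we give a short proof using the construction of Ref.~\cite{NS}. In this section entropies are in nats, and the logarithm of a positive operator is set to zero on its kernel.

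\begin{lemma}\label{lem:log}
Let $\sigma$ be a state of a qubit and another system, and let $\hat\sigma=I\otimes\tr_1\sigma$, where $\tr_1$ traces out the qubit. Then $\tr[\sigma(\ln\sigma-\ln\hat\sigma)^2]\le2$.
\end{lemma}

\begin{proof}
Averaging over the four Pauli operators on the qubit shows that $\sigma\le2\hat\sigma$. Write $\sigma=\sum_a\lambda_a|a\>\<a|$ and $\hat\sigma=\sum_b\mu_b|\hat b\>\<\hat b|$, keeping only nonzero eigenvalues. Let $\xi$ be the random variable that takes the value $\ln(\lambda_a/\mu_b)$ with probability $\lambda_a|\<a|\hat b\>|^2$. The quantity to be bounded is $\EE\xi^2$. We have $\EE e^{-\xi}\le\tr\hat\sigma=2$ and $\EE e^{\xi}=\tr(\sigma^2\hat\sigma^{-1})\le2$. The claim follows from $\xi^2\le e^\xi+e^{-\xi}-2$.
\end{proof}

Let $\psi$ be a pure state of $n$ probes, and let $\Psi_t=W_t^{\otimes n}\psi$. Write $\cA_t$ for the corresponding channel from $A^n$ to $E^n$, and set $\sigma_t=\cA_t(|\psi\>\<\psi|)$. These channels satisfy $\cA_c\cA_t=\cA_{ct}$. The marginal of $\Psi_t$ on $B^n$ is $\sigma_{1-t}$, so the entropy $s(t)$ of $\sigma_t$ satisfies $s(t)=s(1-t)$.

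The entries of $\sigma_t$ are polynomials in $\sqrt t$. Its rank is therefore locally constant at all but finitely many $t$, and we call these points \emph{regular}. Let $X_t=-\ln\sigma_t$, and let a prime denote the derivative in the damping parameter. At a regular point, $s'(t)=\tr(X_t\sigma_t')$.

\begin{lemma}\label{lem:observable}
Let $t\in(1/2,1)$ be regular, and let $c=(1-t)/t$. The observable
\begin{align}
g=X_t-\cA_c^\dagger(X_{1-t})
\end{align}
on $E^n$ satisfies $\tr(g\sigma_t')=s'(t)/t$ and $\tr(g^2\sigma_t)\le8n$.
\end{lemma}

\begin{proof}
Differentiating $\cA_c(\sigma_t)=\sigma_{ct}$ at fixed $c$ gives $\cA_c(\sigma_t')=c\,\sigma'_{1-t}$. Hence
\begin{align}
\tr(g\sigma_t')=s'(t)-c\,s'(1-t)=(1+c)s'(t)=s'(t)/t .
\end{align}

By the Schmidt decomposition, $X_t$ acting on $E^n$ and $X_{1-t}$ acting on $B^n$ have the same effect on $\Psi_t$. Applying $(W_t^{\otimes n})^\dagger$ to both vectors gives $\cA_t^\dagger(X_t)\psi=\cA_{1-t}^\dagger(X_{1-t})\psi$. Consequently,
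\begin{align}
(W_t^{\otimes n})^\dagger g\Psi_t=\cA_t^\dagger(g)\psi=0 .
\end{align}
Let $P_j$ be the projector $W_tW_t^\dagger$ on $B_jE_j$. We have just shown that $\prod_jP_j$ annihilates $g\Psi_t$. The $P_j$ commute, so
\begin{align}
\tr(g^2\sigma_t)=\|g\Psi_t\|^2\le\sum_j\|(I-P_j)g\Psi_t\|^2 .\label{eq:efron}
\end{align}
Let $X_{t,j}=-I_j\otimes\ln\tr_j\sigma_t$ and $g_j=X_{t,j}-\cA_c^\dagger(X_{1-t,j})$. The operator $g_j$ acts trivially at position $j$, and so $(I-P_j)g_j\Psi_t=0$. Using Kadison's inequality $\cA_c^\dagger(Y)^2\le\cA_c^\dagger(Y^2)$ and then Lemma~\ref{lem:log}, we get
\begin{align}
\|(I-P_j)g\Psi_t\|&\le\|(g-g_j)\Psi_t\|\notag\\
&\le\sqrt{\tr[\sigma_t(X_t-X_{t,j})^2]}+\sqrt{\tr[\sigma_{1-t}(X_{1-t}-X_{1-t,j})^2]}\le2\sqrt2 .
\end{align}
Substituting in \eqref{eq:efron} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
By convexity of the QFI, it suffices to consider pure probe states. Let $N_A,N_B,N_E$ count the ones in $A^n,B^n,E^n$. Put $b=(1-\gamma)/\gamma$ and $G=N_B-bN_E$. The derivative of the output in $\theta$ is $-i(n-2N_B-2N_E)\Psi_\gamma$. Hence \eqref{eq:min} gives
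\begin{align}
Q\le16\,\|(G+\lambda\tilde g)\Psi_\gamma\|^2
\end{align}
for every real $\lambda$ and every Hermitian $\tilde g$ on $E^n$. From the definition of $W_t$,
\begin{align}
\|G\Psi_\gamma\|^2=b\,\<\psi|N_A|\psi\>,\qquad G\Psi_\gamma=-2(1-\gamma)\Psi_\gamma' .
\end{align}
Therefore
\begin{align}
\frac Q{16}\le b\,\<\psi|N_A|\psi\>-2\lambda(1-\gamma)\tr(\tilde g\sigma_\gamma')+\lambda^2\tr(\tilde g^2\sigma_\gamma).
\end{align}
For a regular $t\in(1/2,\gamma)$, take $\tilde g=\cA_{t/\gamma}^\dagger(g)$, with $g$ from Lemma~\ref{lem:observable}. Then $\tr(\tilde g\sigma_\gamma')=(t/\gamma)\tr(g\sigma_t')=s'(t)/\gamma$. Kadison's inequality gives $\tr(\tilde g^2\sigma_\gamma)\le8n$. Optimizing over $\lambda$ yields
\begin{align}
\frac Q{16}\le b\,\<\psi|N_A|\psi\>-\frac{b^2s'(t)^2}{8n}.\label{eq:ad-bound}
\end{align}

Suppose that a sequence of pure probe states has $Q=16bn-o(n)$. By \eqref{eq:ad-bound}, $\<\psi|N_A|\psi\>=n-o(n)$, and $s'(t)=o(n)$ uniformly over the regular points of $(1/2,\gamma)$. Since $s$ is continuous, the second fact implies $s(1/2)-s(\gamma)=o(n)$.

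On the other hand, suppose that a qubit is in $|1\>$ with probability $1-\epsilon$. Its joint state with any other system is then within $O(\sqrt\epsilon)$ in trace norm of the product of $|1\>\<1|$ and the other marginal. The first fact thus allows us to apply Lemma~\ref{lem:entropy} to the isometry $W_t$, with $\rho=|1\>\<1|$, for $t=1/2$ and $t=\gamma$. This gives
\begin{align}
s(1/2)-s(\gamma)=n\big(1-h_2(\gamma)\big)\ln2+o(n),
\end{align}
which is a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Depolarizing noise and the hashing threshold}

Let $p_0\approx0.1893$ be the solution of $h_2(p)+p\log_23=1$ in $(0,3/4)$. This is the threshold of the hashing protocol \cite{BDSW}.

\begin{corollary}\label{cor:dep}
For field-sensing under depolarizing noise of rate $0<p<3/4$, and for every $r\ge0$,
\begin{align}
q(r)=\frac{8\eta^2}{(1-\eta)(1+2\eta)}\quad\Longleftrightarrow\quad r\ge h_2(p)+p\log_23-1 .
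\end{align}
When this holds, binary code states attain the limit. In particular, ancilla-free probes attain it if and only if $p\le p_0$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:dep}, the unique maximizer is $I/2$, and $I_c(I/2)=1-h_2(p)-p\log_23$. Theorem~\ref{thm:main} and Proposition~\ref{prop:binary} cover every case except $r=0$, $p=p_0$. There we need a diagonal state with positive coherent information. The equal mixture of $|00000\>$ and $|11111\>$ has this property at $p_0$, as shown by DiVincenzo, Shor and Smolin \cite{DSS}.
\end{proof}

The quantum capacity remains positive for some $p>p_0$ \cite{DSS}. At those rates the probes can carry a protected quantum state, yet no ancilla-free sensor reaches the ultimate limit. The hashing threshold, which is only a lower bound on the threshold for communication, is exact for this sensing problem.

\subsection{Amplitude damping}

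\begin{corollary}\label{cor:ad}
Consider field-sensing under amplitude damping. If $0<\gamma<1/2$, binary code states with no ancilla attain $q^*=16(1-\gamma)/\gamma$. If $1/2<\gamma<1$, then $q(0)<q^*$, while $q(r)=q^*$ for every $r>0$.
\end{corollary}

\begin{proof}
By \eqref{eq:ad}, the maximizer is diagonal and has zero coherent information. For $\gamma<1/2$, we have $I_c(I/2)=h_2(\frac{1-\gamma}2)-h_2(\frac\gamma2)>0$. Apply Theorem~\ref{thm:main}(a), Proposition~\ref{prop:binary} and Theorem~\ref{thm:ad}.
\end{proof}

In our normalization, the value found in Ref.~\cite{KCD} is $4(1-\gamma)/\gamma$. Corollary~\ref{cor:ad} does not conflict with that calculation for symmetric states, but it shows that the value is not a bound on all ancilla-free probes. Demkowicz-Dobrza\'nski and Maccone \cite{DM} relied on it as such a bound when they concluded that ancillas give an asymptotic advantage under strong amplitude damping. Theorem~\ref{thm:ad} proves their conclusion for every $\gamma\in(1/2,1)$. For $\gamma<1/2$ there is no such advantage.

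\subsection{Erasure errors and a field of unknown direction}

Let each qubit be erased independently with probability $0<p<1$. Then
$V|\phi\>=\sqrt{1-p}\,|\phi\>_B|e\>_E+\sqrt p\,|e\>_B|\phi\>_E$,
where $|e\>$ is the erasure flag. We consider the multiparameter problem proposed in Ref.~\cite{OR}, taking the signal to be $\exp(-i\sum_{a=1}^3\theta_a\sigma_a)$.

\begin{corollary}\label{cor:erasure}
For this problem, $q^*=12(1-p)/p$ and $r^*=\max\{0,2p-1\}$. Ancilla-free code states attain $q^*$ if $p<1/2$, and $q(0)<q^*$ if $p>1/2$.
\end{corollary}

\begin{proof}
In \eqref{eq:unitary}, the entries of $h$ that connect the flag to the qubit do not affect $V^\dagger hV$, and they can only increase $V^\dagger h^2V$. So we may take $h=h'\oplus c|e\>\<e|$. The constraint becomes $ph'+(1-p)cI=\sigma_a$, and then
$V^\dagger h^2V-I=\frac{1-p}p(\sigma_a-cI)^2$.
Minimizing over $c$ gives
\begin{align}
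f(\rho)=4\,\frac{1-p}p\Big(3-\sum_a(\tr\rho\sigma_a)^2\Big).
\end{align}
The unique maximizer is $I/2$, and $I_c(I/2)=1-2p$. Apply Theorem~\ref{thm:main}.
\end{proof}

Several earlier works are related to ours. Zhou, Manes and Jiang \cite{ZMJ} removed noiseless ancillas from Hamiltonian estimation under Markovian noise, using multi-probe codes whose two-body marginals imitate those of ancilla-assisted codes. Their protocols apply error correction frequently during the evolution. We allow no control between preparation and measurement, so each probe suffers a fixed amount of noise, and thresholds appear.

Advantages of ancillas for a small number of probes were found in Refs.~\cite{DM,HMM}. Naikoo \cite{Naikoo} gave a variational formula for the QFI of one channel use with an ancilla of bounded dimension. Faist \emph{et al.} \cite{Faist} expressed the QFI lost to noise in terms of what the environment learns about the energy, and our upper bounds follow that point of view. Wysocki, Chwede\'nczuk and P{\l}odzie\'n \cite{WCP} showed that scrambling protects the QFI against the loss of fewer than half of the particles. To our knowledge, the asymptotic ancilla cost has not been determined before.

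\section{Discussions}\label{sec:disc}

We have compared passive sensors with the best protocols that use noiseless ancillas and active error correction. Under (A1) and (A2), and when the optimal one-probe input is unique, the ancilla cost of matching them is $\max\{0,-I_c(\rho^*)\}$. For field-sensing with depolarizing noise up to the hashing threshold, or with amplitude damping below one half, the binary code states introduced by Ouyang and Rengaswamy are asymptotically optimal among all protocols.

These statements concern the QFI. Preparation and measurement are assumed to be perfect, and we do not bound their complexity. In particular, the measurement in Lemma~\ref{lem:removal} includes a decoding isometry. For several parameters we optimize the trace of the QFI matrix, and we do not address the incompatibility of the optimal measurements.

Some questions remain. First, our codes are random and in general nonlinear, and it would be useful to have structured codes with efficient preparation and readout. Second, we prove that $q(r)<q^*$ below the critical ancilla rate, but we do not determine $q(r)$ there. Third, we have not decided whether $q(0)=q^*$ at the points $\gamma=1/2$ in Corollary~\ref{cor:ad} and $p=1/2$ in Corollary~\ref{cor:erasure}. Fourth, we do not have a general formula for $r^*$ when $f$ has several maximizers. By Remark~\ref{rem:unique}, such a formula would have to account for quantum capacities.

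\begin{thebibliography}{99}

\bibitem{FI} A. Fujiwara and H. Imai, J. Phys. A \textbf{41}, 255304 (2008).

\bibitem{Escher} B. M. Escher, R. L. de Matos Filho, and L. Davidovich, Nat. Phys. \textbf{7}, 406 (2011).

\bibitem{DKG} R. Demkowicz-Dobrza\'nski, J. Ko{\l}ody\'nski, and M. Gu\c{t}\u{a}, Nat. Commun. \textbf{3}, 1063 (2012).

\bibitem{DM} R. Demkowicz-Dobrza\'nski and L. Maccone, ``Using entanglement against noise in quantum metrology,'' Phys. Rev. Lett. \textbf{113}, 250801 (2014), arXiv:1407.2934.

\bibitem{ZJ} S. Zhou and L. Jiang, ``Asymptotic theory of quantum channel estimation,'' PRX Quantum \textbf{2}, 010343 (2021), arXiv:2003.10559.

\bibitem{OR} Y. Ouyang and N. Rengaswamy, ``Describing quantum metrology with erasure errors using weight distributions of classical codes,'' arXiv:2007.02859.

\bibitem{UK} D. Ulam-Orgikh and M. Kitagawa, Phys. Rev. A \textbf{64}, 052106 (2001).

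\bibitem{KCD} S. Knysh, E. H. Chen, and G. A. Durkin, ``True limits to precision via unique quantum probe,'' arXiv:1402.0495.

\bibitem{Faist} P. Faist, M. P. Woods, V. V. Albert, J. M. Renes, J. Eisert, and J. Preskill, ``Time-energy uncertainty relation for noisy quantum metrology,'' arXiv:2207.13707.

\bibitem{AD} F. Albarelli and R. Demkowicz-Dobrza\'nski, ``Probe incompatibility in multiparameter noisy quantum metrology,'' Phys. Rev. X \textbf{12}, 011039 (2022), arXiv:2104.11264.

\bibitem{Devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound,'' Bernoulli \textbf{1}, 59 (1995).

\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, ``Partial quantum information,'' Nature \textbf{436}, 673 (2005).

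\bibitem{HHWY} P. Hayden, M. Horodecki, A. Winter, and J. Yard, ``A decoupling approach to the quantum capacity,'' Open Syst. Inf. Dyn. \textbf{15}, 7 (2008).

\bibitem{AF} R. Alicki and M. Fannes, ``Continuity of quantum conditional information,'' J. Phys. A \textbf{37}, L55 (2004).

\bibitem{DF} F. Dupuis and O. Fawzi, ``Entropy accumulation with improved second-order term,'' IEEE Trans. Inf. Theory \textbf{65}, 7596 (2019).

\bibitem{NS} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, ``Mixed-state entanglement and quantum error correction,'' Phys. Rev. A \textbf{54}, 3824 (1996).

\bibitem{DSS} D. P. DiVincenzo, P. W. Shor, and J. A. Smolin, ``Quantum-channel capacity of very noisy channels,'' Phys. Rev. A \textbf{57}, 830 (1998).

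\bibitem{ZMJ} S. Zhou, A. Giannisis Manes, and L. Jiang, ``Achieving metrological limits using ancilla-free quantum error-correcting codes,'' arXiv:2303.00881.

\bibitem{HMM} Z. Huang, C. Macchiavello, and L. Maccone, arXiv:1603.03993.

\bibitem{Naikoo} J. Naikoo, ``Entanglement depth and ancilla efficiency in quantum channel estimation,'' arXiv:2608.11042.

\bibitem{WCP} P. Wysocki, J. Chwede\'nczuk, and M. P{\l}odzie\'n, ``Volume-law protection of metrological advantage,'' arXiv:2602.09086.

\end{thebibliography}

\end{document}
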